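# Sharp ratios for primal-dual stability in linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** If each coefficient of a linear optimization problem is known up to its own tolerance, the data range over a box. We ask how large a homothetic sub-box with constant duality state can always be found. For arbitrary tolerances, the best ratio valid in all dimensions is 1/5 in linear programming and 1/11 in linear semi-infinite programming, continuous or not. For continuous problems with equal tolerances the best such ratio is 1/5, and it rises to 1/3 if the compact index set has no isolated point. Consequently, the stable problems are dense for every choice of tolerances. This includes relative errors, under which all six duality states can be stable.

**Keywords** linear programming · linear semi-infinite programming · stability · interval data · porosity

## 1 Introduction

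Let $T$ be a non-empty index set and let $n\ge 2$. A triple $\pi=(a,b,c)$, with $a:T\to\mathbb R^n$, $b:T\to\mathbb R$ and $c\in\mathbb R^n$, determines the pair of problems

$$
P:\ \operatorname{Min}\ c'x\quad\text{s.t.}\quad a_t'x\ge b_t,\ t\in T,
$$

$$
D:\ \operatorname{Max}\ \sum_{t\in T}\lambda_tb_t\quad\text{s.t.}\quad \sum_{t\in T}\lambda_ta_t=c,\ \lambda\in\mathbb R_+^{(T)},
$$

where $\mathbb R_+^{(T)}$ consists of the non-negative functions on $T$ with finite support. We speak of linear programming (LP) if $T$ is finite, and of linear semi-infinite programming (LSIP) otherwise. The triple is *continuous* if $T$ is a compact Hausdorff space and $a,b$ are continuous.

With the usual conventions for inconsistent problems, the optimal values satisfy $v^D(\pi)\le v^P(\pi)$. This leaves the six *duality states* of Diagram 1, numbered as by Goberna and Todorov [11]. States 5 and 6 do not occur in LP.

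| | $v^P=-\infty$ | $v^P$ finite | $v^P=+\infty$ |
|---|:-:|:-:|:-:|
| $v^D=-\infty$ | 2 | 5 | 4 |
| $v^D$ finite | | 1 | 6 |
| $v^D=+\infty$ | | | 3 |

Diagram 1

Let $\Pi$ be the space of continuous triples with the uniform norm. It is proved in [11] that the *stable* triples, those near which the state is constant, are dense in $\Pi$. This does not say how much stability a perturbation of a given size can buy. Moreover, as its authors point out, their analysis is tied to the chosen topology. Rounding errors, for instance, are proportional to the coefficients and leave the zeros untouched. The proof in [11] rests on states 4, 5 and 6 having empty interior, and this fails for such errors (Example 3).

To treat both issues, fix a *tolerance* $w$, that is, a triple of the same shape as $\pi$ with non-negative entries. A zero entry means that the corresponding coefficient is exact. Let $T$ carry a topology (the discrete one if none is given), and let $E$ be the space of triples $u$ which are bounded and continuous in $t$, with the supremum norm. We write

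$$
\pi(u):=\pi+w\circ u,
$$

where $\circ$ is the entrywise product. The unit ball of $E$ parametrizes the box of admissible data, and smaller balls parametrize homothetic boxes. An open ball is *pure* if the state of $\pi(u)$ is constant on it. The *stability ratio* is

$$
\kappa(\pi,w):=\sup\{\rho\mid \text{the unit ball of $E$ contains a pure ball of radius }\rho\}.
$$

Our question is how small $\kappa$ can be. Its infima, over all $n$ and all data of the indicated type, turn out to be the following.

| Problems | Tolerances | $\inf\kappa$ |
|---|---|:-:|
| continuous, $T$ without isolated points | equal | 1/3 |
| continuous | equal | 1/5 |
| LP | arbitrary | 1/5 |
| LSIP, continuous or not | arbitrary | 1/11 |

The lower bounds have short proofs. Most of the work goes into the optimality of 1/11, since a single uncertain coefficient never gives less than 1/9. The examples that approach 1/11 have a growing number of variables, and we do not determine the best constant in this class for fixed $n$.

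The partition into duality states has been studied for non-continuous data in [13] and refined in [2], in both cases for uniform perturbations. The distance to ill-posedness ([16], [5], and [15] for structured perturbations) concerns balls with a prescribed centre, and it can vanish. Smoothed analysis ([8], [4]) shows that a randomly perturbed LP problem is likely to be well conditioned, with guarantees that deteriorate as the dimensions grow. The $\sigma$-porosity theorems of [3] and [6] deal with the related question of the closedness of linear images of convex sets. Interval LP ([9], [12]) asks whether some or all members of a given box have a property. To our knowledge, sub-boxes of constant state have not been considered, and no bound for $\kappa$ independent of the dimensions was known.

Several of our tools are borrowed. Perturbing a row according to the signs of a solution goes back to Oettli and Prager [14] and Gerlach [10]. Constraints that restrict $P$ but cannot be used in $D$ underlie the classical examples of duality gaps [7]. Expressing a formula by a linear system is in the spirit of [17], and comparing exponential orders is the usual method of tropical constructions in LP, as in [1].

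Section 2 contains the geometric lemmas and the facts that we need from [11]. Section 3 deals with LP, Section 4 with the space $\Pi$, and Section 5 with LSIP under arbitrary tolerances.

## 2 Preliminaries

All balls are open, and $B(z,\rho)$ is the ball of centre $z$ and radius $\rho$. Inequalities between vectors or triples are understood entrywise.

With each $\sigma\in\{-1,1\}^n$ we associate the orthant $O_\sigma:=\{x\in\mathbb R^n\mid\sigma\circ x\ge0\}$ and the constant triple $\hat\sigma:=(\sigma,-1,-\sigma)\in E$. If $\hat\sigma\circ(\pi^1-\pi^0)\ge0$, then for all $x\in O_\sigma$, $\tau\ge0$ and $t\in T$,

$$
(a_t^1)'x-\tau b_t^1\ \ge\ (a_t^0)'x-\tau b_t^0,\qquad (c^1)'x\le (c^0)'x. \tag{1}
$$

We call $U\subset E$ an *orthant set* if for every $u\in U$ there is a $\sigma$ such that $U$ contains all $v\in E$ with $\hat\sigma\circ(v-u)\ge0$. Consider the sets

$$
\begin{aligned}
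U_0&:=\{u\mid v^D(\pi(u))<+\infty\}, & U_P&:=\{u\mid v^P(\pi(u))<+\infty\},\\
U_D&:=\{u\mid v^D(\pi(u))=-\infty\}, & U_2&:=\{u\mid v^P(\pi(u))=-\infty\}.
\end{aligned}
$$

Membership in these four sets determines the state. By weak duality, $U_2\subset U_P\cap U_D$ and $U_P\cup U_D\subset U_0$.

**Lemma 1** *The sets $U_0$, $U_P$, $U_D$ and $U_2$ are orthant sets.*

*Proof* Let $\pi^0=\pi(u)$ and $\pi^1=\pi(v)$. Since $w\ge0$, the condition $\hat\sigma\circ(v-u)\ge0$ implies (1).

If $u\in U_P$, choose $O_\sigma$ containing a feasible point. If $u\in U_2$, choose $O_\sigma$ containing a sequence of feasible points whose costs tend to $-\infty$. In both cases (1) gives the conclusion.

Let $u\in U_0$ and take a real $\alpha>v^D(\pi^0)$. For every finite $S\subset T$, Farkas' lemma provides a solution $(x,\tau)$ of

$$
(a_t^0)'x\ge\tau b_t^0\ \ (t\in S),\qquad (c^0)'x<\tau\alpha,\qquad\tau\ge0. \tag{2}
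$$

Let $\Sigma(S)$ be the set of those $\sigma$ for which (2) has a solution with $x\in O_\sigma$. These are non-empty subsets of a finite set, and $\Sigma(S\cup S')\subset\Sigma(S)\cap\Sigma(S')$. Hence they have a common element $\sigma$.

Suppose that $\hat\sigma\circ(v-u)\ge 0$, and let $\lambda$ be dual feasible for $\pi^1$, with support $S$. Taking a solution of (2) with $x\in O_\sigma$, we obtain from (1)

$$
\tau\sum_{t\in S}\lambda_tb_t^1\le (c^1)'x<\tau\alpha .
$$

Thus $\tau>0$ and $\sum_t\lambda_tb^1_t<\alpha$. Therefore $v^D(\pi^1)\le\alpha$ and $v\in U_0$.

If $u\in U_D$, we can repeat this argument with $\tau=0$ throughout. The last display then shows that no such $\lambda$ exists, so $v\in U_D$. ∎

**Lemma 2** *Let $U$ be an orthant set.*

*(i) If $\operatorname{dist}(z,U)\le s<s'$, then $U\cap B(z,s')$ contains a ball of radius $(s'-s)/2$. In particular, an open set that meets $U$ shares a ball with $U$.*

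*(ii) Every ball of radius $\rho$ contains a ball of radius $\rho/3$ which lies in $U$ or is disjoint from $U$.*

*Proof* (i) Take $u^r\in U$ with $\|u^r-z\|\to\operatorname{dist}(z,U)$. Passing to a subsequence, we may assume that the same $\sigma$ serves for every $u^r$. The ball of centre $z+\frac{s+s'}2\hat\sigma$ and radius $\frac{s'-s}2$ lies in $B(z,s')$. If $v$ belongs to it, the infimum of the entries of $\hat\sigma\circ(v-z)$ is greater than $s$. Hence $\hat\sigma\circ(v-u^r)\ge0$ for large $r$, and $v\in U$.

(ii) Either $B(z,\rho/3)$ misses $U$, or (i) applies with $s=\rho/3$ and $s'=\rho$. ∎

**Lemma 3** *(i) The unit ball of $E$ always contains a pure ball of radius $1/11$.*

*(ii) If no pure ball has state 5 or 6, then the unit ball contains a pure ball of radius $1/5$.*

*Proof* (i) Let $\theta_1\le\theta_2\le\theta_3$ be the distances from the origin to $U_0$, $U_P\cup U_D$ and $U_2$, each truncated at 1. Lemma 2(i) yields the following balls inside the unit ball, where those of radius zero are to be ignored.

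- The ball $B_1=B(0,\theta_1)$, of radius $\rho_1=\theta_1$, misses $U_0$. It has state 3.
- A ball $B_2$ of radius $\rho_2=(\theta_2-\theta_1)/2$ lies in $U_0\setminus(U_P\cup U_D)$. It has state 6.
- A ball $B_3$ of radius $\rho_3=(\theta_3-\theta_2)/2$ lies in $U\setminus U_2$, where $U$ is the nearer of $U_P$ and $U_D$.
- A ball $B_4$ of radius $\rho_4=(1-\theta_3)/2$ lies in $U_2$. It has state 2.

Let $U'$ be the other one of $U_P$ and $U_D$. On $B_3$ the state depends only on membership in $U'$, and it is 5 on $B_3\cap U'$. By Lemma 2(ii), $B_3$ contains a pure ball of radius $\rho_3/3$. Since

$$
1=\rho_1+2\rho_2+6(\rho_3/3)+2\rho_4,
$$

one of the four pure balls has radius at least $1/11$.

(ii) Now $\rho_2=0$. Moreover, $B_3$ misses $U'$, because otherwise Lemma 2(i) would give a ball of state 5. So $B_3$ itself is pure, and $1=\rho_1+2\rho_3+2\rho_4$. ∎

The next lemma collects what we use from [11, Theorems 1 and 2]. Here $M$ and $N$ are the convex cones generated by $\{a_t\mid t\in T\}$ and $\{(a_t,b_t)\mid t\in T\}$.

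**Lemma 4** *In the space $\Pi$, no triple in state 4, 5 or 6 is stable. A triple is stable and in state 1, 2 or 3 if and only if, respectively:*

*(i) some $x$ satisfies $a_t'x>b_t$ for all $t$, and $c\in\operatorname{int}M$;*

*(ii) some $y$ satisfies $c'y<0$ and $a_t'y>0$ for all $t$;*

*(iii) $(0,1)\in\operatorname{int}N$.*

By separation, (iii) means that the system $\{a_t'x\ge\tau b_t,\ t\in T;\ \tau\ge0\}$ has only the null solution.

## 3 The stability ratio in linear programming

**Theorem 1** *If $T$ is finite, then $\kappa(\pi,w)\ge1/5$ for all $\pi$ and $w$. Equality holds for a problem with two variables and four constraints.*

*Proof* States 5 and 6 do not occur, so Lemma 3(ii) gives the inequality. Equality holds in Example 1. ∎

*Example 1* For $s\in\mathbb R$, consider

$$
\operatorname{Min}\ x_1\quad\text{s.t.}\quad x_1+sx_2\ge0,\quad -x_1\ge1,\quad -x_1\pm3x_2\ge-2 .
$$

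Every feasible point satisfies

$$
sx_2\ge-x_1\ge\max\{1,\,3|x_2|-2\}\ge\max\{1,|x_2|\},
$$

so the problem is inconsistent for $|s|<1$. For $|s|<3$, the constraints with null right-hand sides have only the solution $x=0$, so $M=\mathbb R^2$.

The vector $(-\gamma,\operatorname{sign}s)$ satisfies all the constraints strictly if $1<\gamma<|s|$, and it satisfies Lemma 4(ii) if $3<\gamma<|s|$. Hence the triple is stable in $\Pi$ and in state 3, 1 or 2 according as $|s|<1$, $1<|s|<3$ or $|s|>3$.

Give the coefficient $s$ the nominal value 0 and the tolerance 5, and let the other coefficients be exact. The interval $(-5,5)$ splits into five intervals of length 2, with states 2, 1, 3, 1, 2. Thus $\kappa=1/5$.

## 4 The stability ratio in continuous LSIP with equal tolerances

In this section the boxes are the balls of $\Pi$. Taking the null nominal triple and $w\equiv1$, we identify $E$ with $\Pi$. The qualitative results of [11] are the same for all infinite compact $T$, but the optimal ratio detects isolated points.

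**Theorem 2** *Let $T$ be a compact Hausdorff space.*

*(i) Every ball of radius $\rho$ in $\Pi$ contains a pure ball of radius $\rho/5$.*

*(ii) If $T$ has no isolated point, every such ball contains a pure ball of radius $\rho/3$.*

*(iii) Let $n=2$. The constant in (i) is optimal whenever $T$ has an isolated point and $|T|\ge4$. The constant in (ii) is optimal for every $T$ without isolated points.*

*Proof* (i) This follows from Lemmas 3(ii) and 4.

(ii) Consider $B(\pi,\rho)$, and put $B:=B(\pi,\rho/3)$. If $B$ meets $U_2$, apply Lemma 2(i). If $B\subset U_P\setminus U_2$, then $B$ misses $U_D$, since otherwise it would contain a ball of state 5. So $B$ is pure in this case.

There remains the case in which some $\pi^1\in B$ has an inconsistent primal problem. The compact set $\operatorname{conv}\{(a^1_t,b^1_t)\mid t\in T\}$ then meets the ray $\{0\}\times\mathbb R_+$. Otherwise, strong separation would give $y$, $\tau\ge0$ and $\delta>0$ with $(a_t^1)'y-\tau b_t^1\ge\delta$ on $T$, and $y/(\tau+\eta)$ would be feasible for small $\eta>0$. Consequently there are $t_1,\dots,t_k$ such that

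$$
\{(a^1_{t_i})'x>b^1_{t_i},\ i=1,\dots,k\}\quad\text{has no solution.} \tag{3}
$$

Every non-empty open subset of $T$ is infinite. We can therefore choose pairwise distinct indices $t(i,\sigma)$, for $i\le k$ and $\sigma\in\{-1,1\}^n$, with

$$
\|(a_{t(i,\sigma)},b_{t(i,\sigma)})-(a^1_{t_i},b^1_{t_i})\|_\infty<\rho/3 .
$$

By Tietze's theorem there is $u\in\Pi$, with $\|u\|\le2\rho/3$, whose row at each $t(i,\sigma)$ is $\frac{2\rho}3(-\sigma,1)$. The ball $B':=B(\pi+u,\rho/3)$ lies in $B(\pi,\rho)$, and every $\pi^2\in B'$ satisfies

$$
\sigma\circ\big(a^2_{t(i,\sigma)}-a^1_{t_i}\big)\le0,\qquad b^2_{t(i,\sigma)}>b^1_{t_i}.
$$

A feasible point of $\pi^2$ in $O_\sigma$ would thus solve the system in (3). Hence $B'$ misses $U_P$.

By Lemmas 2(i) and 4, $B'$ also misses $U_D$, as there is no ball of state 4. It then misses $U_0$, as there is no ball of state 6. So $B'$ is pure.

(iii) Let $t_0$ be an isolated point, and assign to it the first constraint of Example 1. By Urysohn's lemma, we can map $T\setminus\{t_0\}$ continuously into the convex hull of the other three rows so that each of them is attained. The resulting triples $\pi_s\in\Pi$ have the states found in Example 1, and they are stable for $|s|\notin\{1,3\}$.

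Fix $0<\varepsilon<1$. Choose $\delta>0$ so that $B(\pi_s,\delta)$ is pure for the eight values $s=i\pm\varepsilon$, $i\in\{\pm1,\pm3\}$, and take $K>\max\{1,5/\delta\}$. Let $\Theta:\Pi\to\Pi$ be the following rescaling. First multiply $b$, $c_1$ and the first column of $a$ by $K$. Then multiply $c$, and all the constraints except the one of index $t_0$, by $K$.

The linear bijection $\Theta$ preserves the state. It fixes the coefficient $s$ and multiplies every other coefficient by at least $K$. Hence a member of $B(\Theta\pi_0,5)$ whose distinguished coefficient takes one of the eight values $s$ has the state of $\pi_s$. In any sub-ball of radius greater than $1+\varepsilon$, this coefficient takes both values $i\pm\varepsilon$ for some $i$, so the sub-ball is not pure. The ratio is therefore at most $(1+\varepsilon)/5$.

If $T$ has no isolated point, start instead from

$$
\operatorname{Min}\ x_1+sx_2\quad\text{s.t.}\quad x_1\pm x_2\ge0,
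$$

with $T$ mapped into the segment between the two rows. This triple is stable in state 1 for $|s|<1$, and stable in state 2 for $|s|>1$. In the second step of the rescaling, multiply all the constraints by $K$ and leave $c$ unchanged. The same argument, in a ball of radius 3, gives the bound $(1+\varepsilon)/3$. ∎

## 5 The stability ratio in LSIP with arbitrary tolerances

In Lemma 3(i), the final division of $B_3$ by three looks wasteful. We show that it cannot be avoided. Lemma 5 lets us prescribe the states by means of four cones. Lemma 6 describes a planar pattern of states with no large square of constant state. Lemma 7 produces, from many uncertain coefficients, the nonlinear change of scale needed to realize this pattern.

A polyhedral cone $\Lambda\ne\{0\}$ in $\mathbb R^m\times\mathbb R^m$ is called *positive* if $q>0$ for every non-zero $(p,q)\in\Lambda$. Its *shadow* is

$$
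\operatorname{sh}\Lambda:=\{z\in\mathbb R^m\mid (z\circ q,q)\in\Lambda\text{ for some }q>0\}.
$$

**Lemma 5** *Let $\Lambda_0,\Lambda_P,\Lambda_D,\Lambda_3$ be positive cones with $\Lambda_3\subset\Lambda_P\cap\Lambda_D$ and $\Lambda_P\cup\Lambda_D\subset\Lambda_0$. Let $T$ be a convergent sequence together with its limit. Then there are continuous triples $\pi_z$, $z\in\mathbb R^m$, with $n=2m+2$, such that:*

*(i) $P$ is unbounded if and only if $z\notin\operatorname{sh}\Lambda_0$;*

*(ii) $P$ is inconsistent if and only if $z\in\operatorname{sh}\Lambda_P$;*

*(iii) $D$ is consistent if and only if $z\in\operatorname{sh}\Lambda_D$;*

*(iv) $D$ is unbounded if and only if $z\in\operatorname{sh}\Lambda_3$.*

*The only coefficients depending on $z$ are $m$ entries $-z_1,\dots,-z_m$ of $a$, located at isolated indices.*

*Proof* Let $V_0,V_P,V_D,V_3$ be finite sets of non-zero generators of the four cones. The variables are $\xi=(x,y)\in\mathbb R^{2m}$ and $\tau,\zeta\in\mathbb R$. We minimize $-\tau$ subject to

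$$
-z_ix_i-y_i\ge0\quad(i=1,\dots,m), \tag{4}
$$

$$
\ell'\xi\ge1\quad(\ell\in V_3),\qquad\ell'\xi-\tau\ge0\quad(\ell\in V_D), \tag{5}
$$

$$
\ell'\xi+\frac\zeta r\ge1\quad(\ell\in V_P),\qquad\ell'\xi-\tau+\frac\zeta r\ge0\quad(\ell\in V_0),\qquad r=1,2,\dots \tag{6}
$$

Dividing the constraints (6) by $r$, and placing $0\ge0$ at the limit index, makes the triple continuous without changing its state.

Let $\Lambda$ be one of the four cones, with generating set $V$. By Farkas' lemma,

$$
z\notin\operatorname{sh}\Lambda\iff\text{some solution $\xi$ of (4) satisfies $\ell'\xi>0$ for all $\ell\in V$.} \tag{7}
$$

Letting $r\to\infty$ in (6), we see that every feasible point satisfies $\ell'\xi\ge1$ on $V_P$ and $\ell'\xi\ge\tau$ on $V_0$. By (7), consistency of $P$ implies $z\notin\operatorname{sh}\Lambda_P$, and unboundedness implies $z\notin\operatorname{sh}\Lambda_0$.

Conversely, a vector $\xi$ given by (7) for $\Lambda_P$ is also positive on $V_3$. A large multiple of it is feasible, together with $\zeta=0$ and a sufficiently negative $\tau$. A vector given by (7) for $\Lambda_0$ is positive on all the generators, so its multiples allow $\tau\to+\infty$. This proves (i) and (ii).

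The dual equation associated with $\zeta$ forces the multipliers of (6) to vanish. So $D$ reduces to the finite problem of maximizing $\sum_{\ell\in V_3}\mu_\ell$ subject to

$$
\sum_{\ell\in V_3}\mu_\ell\,\ell+\sum_{\ell\in V_D}\nu_\ell\,\ell=(z\circ q,q),\qquad\sum_{\ell\in V_D}\nu_\ell=1,\qquad\mu,\nu,q\ge0 .
$$

Since $\Lambda_3\subset\Lambda_D$, this gives (iii). An improving recession direction has $\nu=0$ and $\mu\neq0$, so one exists exactly when $z\in\operatorname{sh}\Lambda_3$. In that case $D$ is consistent, which gives (iv). ∎

*Example 2* Take $m=1$, and let $\Lambda_3,\Lambda_P,\Lambda_D,\Lambda_0$ be the cones $\{|p|\le jq\}$ for $j=1,3,5,7$. As $z$ runs through $(-9,9)$, the states are 2, 5, 1, 6, 3, 6, 1, 5, 2 on intervals of length 2, so $\kappa=1/9$. No example with one uncertain coefficient has a smaller ratio, because by Lemma 1 each of the four sets then changes membership at most twice.

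We now describe the planar pattern. Let $Q_P$ be the strip $\{|s_2|<7\}$ in $\mathbb R^2$ with the following four quadrants removed:

$$
\{s_1<-5,\ s_2>-5\},\quad\{s_1<-3,\ s_2>3\},\quad\{s_1>3,\ s_2<-3\},\quad\{s_1>5,\ s_2<5\}. \tag{8}
$$

Let $Q_D$ be its image under a quarter turn, and let $Q_3$ be a central cross:

$$
Q_D:=\{s\mid(s_2,-s_1)\in Q_P\},\qquad Q_3:=\{s\mid\ \|s\|_\infty<3,\ \min\{|s_1|,|s_2|\}<1\}.
$$

We label $Q_3$ with 3, the rest of $Q_P\cap Q_D$ with 6, $Q_P\setminus Q_D$ with 4, $Q_D\setminus Q_P$ with 1, and all other points with 5.

Put $J:=\{\pm1,\pm3,\pm5,\pm7\}$. The lines $s_1\in J$ and $s_2\in J$ divide $[-9,9]^2$ into 81 cells. Diagram 2 shows their labels, with rows and columns indexed by the centres of the cells.

| $s_2\backslash s_1$ | −8 | −6 | −4 | −2 | 0 | 2 | 4 | 6 | 8 |
|:-:|:-:|:-:|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| **8** | 5 | 1 | 5 | 5 | 5 | 5 | 5 | 5 | 5 |
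| **6** | 5 | 1 | 5 | 4 | 4 | 4 | 4 | 4 | 4 |
| **4** | 5 | 1 | 1 | 6 | 6 | 6 | 4 | 5 | 5 |
| **2** | 5 | 1 | 6 | 6 | 3 | 6 | 6 | 1 | 5 |
| **0** | 5 | 1 | 6 | 3 | 3 | 3 | 6 | 1 | 5 |
| **−2** | 5 | 1 | 6 | 6 | 3 | 6 | 6 | 1 | 5 |
| **−4** | 5 | 5 | 4 | 6 | 6 | 6 | 1 | 1 | 5 |
| **−6** | 4 | 4 | 4 | 4 | 4 | 4 | 5 | 1 | 5 |
| **−8** | 5 | 5 | 5 | 5 | 5 | 5 | 5 | 1 | 5 |

Diagram 2

The property we need is that *no $2\times2$ block of adjacent cells is constant*.

Fix $0<\varepsilon<1/2$. The *test points* are the finitely many points $(i\pm\varepsilon,j\pm\varepsilon)$ with $i,j\in J$ and independent signs. For $k>0$ define the increasing functions

$$
\psi(s):=e^{5k}\left(\exp\big(e^{k(s-5)}\big)-1\right),\qquad\varphi:=\frac{\psi}{1+\psi}.
$$

Given a point $(s_1,s_2)$ and weights $\omega_1,\omega_2>0$, put, for real $i$,

$$
X_i:=\omega_1\big(\varphi(s_1)-\varphi(i)\big),\qquad Y_i:=\omega_2\big(\varphi(s_2)-\varphi(i)\big). \tag{9}
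$$

We consider three systems of homogeneous linear inequalities in these quantities.

The system $(S_P)$ consists of $Y_7\le0\le Y_{-7}$ and

$$
\text{(a) }Y_{-5}\le e^{5k}X_{-5},\quad\text{(b) }Y_3\le X_{-3},\quad\text{(c) }Y_{-3}\ge e^{5k/2}X_3,\quad\text{(d) }Y_5\ge e^{8k}X_{5+\varepsilon/2}.
$$

The system $(S_D)$ is obtained from $(S_P)$ by replacing, simultaneously, each $X_i$ with $Y_i$ and each $Y_i$ with $-X_{-i}$.

The system $(S_3)$ consists of $(S_P)$, $(S_D)$, the inequalities $X_3\le0\le X_{-3}$ and $Y_3\le0\le Y_{-3}$, and the four inequalities expressed by

$$
\max\{X_1,-X_{-1}\}+\max\{Y_1,-Y_{-1}\}\le0. \tag{10}
$$

**Lemma 6** *Let $k$ be sufficiently large. A test point belongs to $Q_P$, $Q_D$ or $Q_3$ if and only if it satisfies $(S_P)$, $(S_D)$ or $(S_3)$, respectively, for some positive weights.*

*Proof* The signs of $X_i$ and $Y_i$ are those of $s_1-i$ and $s_2-i$. So, whatever the weights, a test point with $|s_2|>7$ violates $(S_P)$, and test points in the four quadrants (8) violate (a), (b), (c) and (d), respectively. The same reasoning applies to $(S_D)$. Since (10) fails when $|s_1|,|s_2|>1$, it applies to $(S_3)$ as well.

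For the converse, define the *order* of a non-zero quantity $F$ as $\lim_{k\to\infty}(-k^{-1}\log|F|)$. Of two quantities, the one of smaller order is larger in absolute value for large $k$.

We have $k^{-1}\log\psi(s)\to s$ for $s\le5$, and $k^{-1}\log\psi(s)\to+\infty$ for $s>5$. Hence, for distinct non-zero numbers $s$ and $i$,

$$
\text{the order of }\varphi(s)-\varphi(i)\text{ is }
\begin{cases}
0,&\text{if }si<0,\\
+\infty,&\text{if }s,i>5,\\
\min\{|s|,|i|\},&\text{otherwise.}
\end{cases} \tag{11}
$$

For a test point of $Q_P$, take $\omega_2=1$ and

$$
\omega_1=\begin{cases}e^{-21k/4},&\text{if }s_1<-5,\\ 1,&\text{if }-5<s_1<3,\\ e^{-5k/2},&\text{if }s_1>3.\end{cases}
$$

The inequalities $Y_7\le0\le Y_{-7}$ hold. If the two sides of one of (a)–(d) have opposite signs, that inequality holds because the point avoids the quadrants (8). If they have the same sign, (11) gives the following orders.

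| Inequality | Case | Common sign | Order of left side | Order of right side |
|:-:|---|:-:|:-:|:-:|
| (a) | $s_1<-5,\ s_2<-5$ | − | $5$ | $21/4$ |
| (a) | $s_1>-5,\ s_2>-5$ | + | $\ge0$ | $<0$ |
| (b) | $s_1<-3,\ s_2<3$ | − | $<3$ | $\ge3$ |
| (b) | $s_1>-3,\ s_2>3$ | + | $3$ | $<3$ |
| (c) | $s_1>3,\ s_2>-3$ | + | $<3$ | $3$ |
| (c) | $s_1<3,\ s_2<-3$ | − | $3$ | $\le11/4$ |
| (d) | $s_1>5,\ s_2>5$ | + | $5$ | $+\infty$ |
| (d) | $s_1<5,\ s_2<5$ | − | $\ge0$ | $<0$ |

In each line the inequality holds for large $k$.

This verification uses the order of $Y_i$ only for $|i|\le5$. For such $i$, formula (11) is unchanged when $(s,i)$ is replaced with $(-s,-i)$. So the same table, applied to the point $(s_2,-s_1)$ with the roles of the weights exchanged, proves the assertion for $(S_D)$.

Finally, at a test point of $Q_3$ both choices of weights reduce to $\omega_1=\omega_2=1$, and only (10) remains to be checked. One of its two summands is negative and has order less than 1. The other one, if positive, has order 1. So (10) holds for large $k$.

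Since there are finitely many test points, one value of $k$ serves for all of them. ∎

**Lemma 7** *Given $k$ and $\varepsilon$, there exist an integer $d$, a continuous function $G:[-9,9]^d\to\mathbb R$, a linear subspace $L\subset\mathbb R^{2d}$ and linear forms $\omega,\eta$ on $\mathbb R^{2d}$ with the following properties.*

*(i) For $z\in[-9,9]^d$, the vectors $q$ with $(z\circ q,q)\in L$ are the multiples of a vector $q(z)>0$, which depends continuously on $z$. At the point $(z\circ q(z),q(z))$ we have $\omega=1$ and $\eta=\varphi(G(z))$.*

*(ii) On every open cube of side $2+4\varepsilon$ contained in $[-9,9]^d$, the function $G$ takes both values $i\pm\varepsilon$ for some $i\in J$.*

*Proof* Let $h>14k$ be an integer, let $d=h^2$, and write $z=(z_{ij})_{i,j=1}^h$. Define

$$
R(z):=\prod_{j=1}^h\left(1+\frac1h\prod_{i=1}^h\Big(1+\frac kh(z_{ij}-5)\Big)\right),\qquad G(z):=5+\frac1k\log\log R(z).
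$$

The inner factors are positive, so $R>1$. Moreover, $\psi(G)=e^{5k}(R-1)$.

(i) Consider the linear forms $f_{ij}:=q_{ij}+\frac kh(p_{ij}-5q_{ij})$ in $(p,q)$, and define $L$ by the equations

$$
q_{i+1,j}=f_{ij}\quad(i<h),\qquad q_{1,j+1}=q_{1j}+\frac1hf_{hj}\quad(j<h).
$$

If $p=z\circ q$, these equations determine every $q_{ij}$, recursively, as $q_{11}$ times a positive continuous function of $z$. They also give $q_{1h}+f_{hh}/h=R(z)q_{11}$. Put

$$
\eta:=e^{5k}\big(q_{1h}+f_{hh}/h-q_{11}\big),\qquad\omega:=q_{11}+\eta .
$$

Then $\eta=\psi(G(z))q_{11}=\varphi(G(z))\,\omega$. It remains to normalize $q$ by $\omega=1$.

(ii) Let

$$
g(z):=\frac1k\log\left(\frac1h\sum_{j=1}^h\exp\Big(\frac kh\sum_{i=1}^hz_{ij}\Big)\right).
$$

The function $g$ takes values in $[-9,9]$, and adding a constant to all the $z_{ij}$ adds the same constant to $g$.

In the following estimates the implied constants depend only on $k$. The $j$th inner product in $R$ equals

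$$
\exp\Big(\frac kh\sum_{i=1}^h(z_{ij}-5)+O(1/h)\Big).
$$

These products are bounded, so $\log R=e^{k(g-5)}+O(1/h)$. As $e^{k(g-5)}\ge e^{-14k}$, it follows that $G=g+O(1/h)$. Fix $h$ so large that $|G-g|<\varepsilon/2$.

Along the main diagonal of a cube as in (ii), $g$ runs through an open subinterval of $(-9,9)$ of length $2+4\varepsilon$. By continuity, $G$ takes all the values in the concentric open interval of length $2+3\varepsilon$. That interval contains $[i-\varepsilon,i+\varepsilon]$ for some odd integer $i$, and necessarily $i\in J$. ∎

**Theorem 3** *(i) The inequality $\kappa(\pi,w)\ge1/11$ holds for all $T$, $n$, $\pi$ and $w$.*

*(ii) Let $T$ be a convergent sequence together with its limit. For every $\gamma>1/11$ there exist $n$, a continuous triple $\pi$, and a continuous tolerance $w$ with finitely many non-zero entries, such that $\kappa(\pi,w)<\gamma$.*

*Proof* (i) This is Lemma 3(i).

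(ii) Choose $\varepsilon\in(0,1/2)$ with $(1+2\varepsilon)/11<\gamma$. Take $k$ from Lemma 6, and then $d,G,L,\omega,\eta$ from Lemma 7.

Let $m=2d$ and split $z,p,q\in\mathbb R^m$ into two blocks of length $d$. For $j=1,2$, denote by $\omega_j,\eta_j$ the forms $\omega,\eta$ evaluated at $(p^j,q^j)$. With

$$
X_i:=\eta_1-\varphi(i)\omega_1,\qquad Y_i:=\eta_2-\varphi(i)\omega_2,
$$

the systems $(S_P)$, $(S_D)$ and $(S_3)$ become homogeneous linear systems in $(p,q)$.

For a constant $H\ge1$ to be chosen below, let

$$
\Lambda_0:=\{(p,q)\mid\ |p_i|\le9q_i,\ \ q_i\le Hq_j\ \text{ for all }i,j\}.
$$

This cone is positive and $\operatorname{sh}\Lambda_0=[-9,9]^m$. Let $\Lambda_P$, $\Lambda_D$ and $\Lambda_3$ consist of the points of $\Lambda_0$ which have both blocks $(p^j,q^j)$ in $L$ and satisfy $(S_P)$, $(S_D)$ and $(S_3)$, respectively. These polyhedral cones are nested as Lemma 5 requires.

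Let $z\in[-9,9]^m$. By Lemma 7(i), the vectors $q>0$ for which both blocks of $(z\circ q,q)$ lie in $L$ are

$$
q=\big(\omega_1q(z^1),\ \omega_2q(z^2)\big),\qquad\omega_1,\omega_2>0. \tag{12}
$$

At such points, $X_i$ and $Y_i$ take the values (9) with $(s_1,s_2)=(G(z^1),G(z^2))$.

Lemma 6 needs only finitely many pairs of weights, and $q(\cdot)$ is continuous and positive on a compact set. So we can fix $H$ such that, for these weights and for all $z$, the vector (12) satisfies $q_i\le Hq_j$. Consequently, whenever $(G(z^1),G(z^2))$ is a test point, $z$ lies in the shadow of $\Lambda_P$, $\Lambda_D$ or $\Lambda_3$ exactly when that test point lies in $Q_P$, $Q_D$ or $Q_3$. Every test point arises in this way, because $|G-g|<\varepsilon/2$. In particular, the three cones are non-zero.

Now take the triples $\pi_z$ of Lemma 5. Let $\pi:=\pi_0$, and let $w$ be 11 at the $m$ variable coefficients and 0 elsewhere. We have established two facts:

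- $\pi_z$ is in state 2 if and only if $z\notin[-9,9]^m$.
- If $z\in[-9,9]^m$ and $(G(z^1),G(z^2))$ is a test point, then the state of $\pi_z$ is the label of that point in Diagram 2.

Consider a ball of radius $(1+2\varepsilon)/11$ inside the unit ball of $E$. On it, $z$ ranges over an open cube $C\subset[-11,11]^m$ of side $2+4\varepsilon$. Such a cube meets $[-9,9]^m$.

If $C\not\subset[-9,9]^m$, then the ball contains both state 2 and another state. If $C\subset[-9,9]^m$, apply Lemma 7(ii) to each block. It shows that $(G(z^1),G(z^2))$ takes on $C$ all four values $(i\pm\varepsilon,j\pm\varepsilon)$, for some $i,j\in J$. These points lie in the four cells of a $2\times2$ block of Diagram 2, so their labels are not all equal.

In neither case is the ball pure. Hence $\kappa(\pi,w)\le(1+2\varepsilon)/11<\gamma$. ∎

**Corollary 1** *For all $T$, $\pi$ and $w$, the points of $E$ near which the state of $\pi(u)$ is constant form an open and dense set. Every ball of radius $\rho$ contains a ball of radius $\rho/11$ consisting of such points.*

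*Proof* For the ball $B(u,\rho)$, apply Lemma 3(i) to the triple $\pi(u)$ and the tolerance $\rho w$. ∎

The last two examples show that Corollary 1 covers situations unlike that of $\Pi$, and that it does not extend to arbitrary spaces of perturbations.

*Example 3* Relative errors correspond to $w=|\pi|$. For $\|u\|<1$, each coefficient is then multiplied by a factor between $1-\|u\|$ and 2. Let $T=[0,1]$ and $n=2$. The following problems, the last two adapted from [11, Example 2], keep their states on the whole unit ball.

- $\operatorname{Min}\,x_1$ s.t. $0\ge1$ is in state 4.
- $\operatorname{Min}\,x_1$ s.t. $tx_1+t^2x_2\ge0$ is in state 5. The origin is feasible, and letting $t\to0$ forces $x_1\ge0$. The second dual equation forces $\lambda_t=0$ for $t>0$, so the first one cannot hold.
- $\operatorname{Min}\,0$ s.t. $t^2x_1\ge t$ is in state 6. The constraints fail as $t\to0$, and the dual feasible points are those supported in $\{0\}$, which have value 0.

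A triple that is stable in $\Pi$ is also stable under relative errors. Thus all six states can be stable under such errors.

*Example 4* Consider the constraints $tx_1\ge b_t$, $t\in[0,1]$. Let $b$ vary in the space of continuous functions vanishing at 0, with the uniform norm, and keep the other data fixed. The functions vanishing near 0 are dense and give consistent systems. The functions equal to $\sqrt t$ near 0 are also dense and give inconsistent systems. So no member of this space has a stable duality state.
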